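\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\um}{u_{max}}
\newcommand{\vm}{v_{max}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{Examples of Arbitrarily Late Inevitable Collisions for Large Groups of Vehicles with Second Order Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safety controllers for groups of vehicles often look a fixed time ahead, and when speeds are bounded one might expect a few stopping or turning times to be enough.
We show that this can fail even for a centralized planner that knows the state exactly and controls every vehicle.
We treat the two planar models in the safe coverage framework of Chacon, Chen and Fetecau: double integrators whose speed limit, input bound and collision radius satisfy $\vm^2\geq 13\,\um c_r$, and fixed-wing aircraft with a sufficiently small collision radius.
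With these parameters fixed, we construct for every large $N$ an open set of states of at most $N$ vehicles from which a collision is inevitable, yet can be postponed for a time of order $\sqrt N$.
Hence the existence of a collision-free plan of a fixed duration does not certify safety for groups of every size.
For double integrators, such a state can be reached safely from rest, and all its subgroups up to a size of order $N^{1/4}$ can avoid collision forever.
The examples are built from explicit periodic traffic patterns in which every input is forced.
We do not prove a matching upper bound.
\end{abstract}

\section{Introduction}

A vehicle with bounded acceleration can be committed to a collision well before the collision happens.
A safety controller must therefore look ahead, and its designer must decide how far.
Near a fixed obstacle, the time needed to stop or to turn sets the scale.
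In this paper we ask whether some horizon of this kind remains adequate as the number of vehicles grows.

The question arises from the coverage controller of Chacon, Chen and Fetecau \cite{CCF,CCF0}.
Their vehicles are double integrators or planar fixed-wing aircraft, and collisions are handled by Hamilton-Jacobi (HJ) reachability \cite{MBT}.
In the double integrator case, a vehicle switches to an avoidance input when the time-to-reach of some pair drops to a horizon $t_{safety}$.
The resulting guarantee is pairwise, and a few collisions remain in their simulations.
The natural improvement is to replace the pairwise time-to-reach by that of larger subgroups, and ultimately by that of the whole group.
This is usually dismissed because of its computational cost.
We show that it also meets an obstruction unrelated to computation: no fixed horizon is long enough.

States from which every input leads to a collision were studied in \cite{FA}.
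Pairwise HJ solutions were combined into a guarantee for three vehicles in \cite{CST}, and pairwise braking barriers are used in \cite{WAE}.
The closest negative result we know is that of Wu et al.\ \cite[Prop.~7]{Wu}.
They exhibit three robots, and also longer chains, for which all pairwise braking barriers are positive although a collision is unavoidable.
Their examples refute a particular certificate, and do not address how late the collision can be.

In model predictive control, our question is whether the set of states feasible for a finite horizon coincides with the set of states feasible forever \cite{KM,BGW}.
Sufficient horizons that grow with the number of vehicles are derived for single-lane platoons in \cite{ZD}.
Other multi-vehicle schemes obtain feasibility from additional structure, such as contingency trajectories \cite{Sch} or speed-dependent safety radii \cite{Mum}.
We know of no published lower bound on the horizon that grows with the number of vehicles while the speed limit stays fixed.

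We prove such a bound for both models of \cite{CCF}.
For double integrators with $\vm^2\geq13\,\um c_r$ and all large $N$, there are states of at most $N$ vehicles from which a collision is inevitable but can be postponed until time
\[
\kappa\sqrt{N c_r/\um},
\]
where $\kappa>0$ is an absolute constant (Theorem \ref{thm:di}).
The values $c_r=2$, $\vm=10$, $\um=3$ used in \cite{CCF} satisfy the hypothesis.
For fixed-wing aircraft with sufficiently small $c_r$, the corresponding time is $\kappa\sqrt N\,c_r/s_{max}$ (Theorem \ref{thm:fw}).
These results concern exact guarantees.
Our constants are small, and the double integrator states leave very little margin (Remark \ref{rem:margin}).

Both proofs use a periodic traffic pattern in which each vehicle needs its full input to graze past one neighbour, and at that instant needs its full input for the next.
A finite patch of the pattern can unravel from its boundary, but only at a bounded speed.
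We aim two patches at each other faster than they unravel.
Their centres are then committed to collide long before the patches meet.

That inputs are forced on the boundary of a reachable set is classical \cite{Isaacs}, and interleaved streams on a grid of one-way streets appear in traffic control \cite{Lin}.
The new ingredient is a pattern in which the forcing renews itself forever at bounded speed.

Section \ref{sect:back} defines the time-to-reach of a group and gives the argument with two patches.
Sections \ref{sect:di} and \ref{sect:fw} treat double integrators and fixed-wing aircraft, respectively.
Section \ref{sect:concl} summarizes the results and lists open questions.

\section{Background: Time-to-Reach for a Group}
\label{sect:back}

We consider identical vehicles with positions $p_i\in\mathbb R^2$.
The double integrator model is
\begin{equation}\label{eq:di}
\dot p_i=v_i,\quad \dot v_i=u_i;\qquad \norm{v_i}\leq\vm,\ \ \norm{u_i}\leq\um,
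\end{equation}
and the fixed-wing model is
\begin{equation}\label{eq:fw}
\begin{gathered}
\dot p_i=s_i(\cos\theta_i,\sin\theta_i),\qquad s_{min}\leq s_i\leq s_{max},\\
|\dot\theta_i|\leq u_{\theta_{max}},\qquad |\dot s_i|\leq u_{s_{max}}.
\end{gathered}
\end{equation}
All parameters are positive, and $s_{min}<s_{max}$.
A \emph{motion} of the group is a solution with measurable inputs that respects these bounds.
For $p=(x,y)$ we write $\bar p=(x,-y)$, and $e_1=(1,0)$.

\begin{defn}[Safety and time-to-reach]
A motion is \textbf{safe} on a time interval if $\norm{p_i-p_j}>c_r$ there for all $i\neq j$, and \textbf{weakly safe} if $\norm{p_i-p_j}\geq c_r$.
The \textbf{time-to-reach} $\phi(X)$ of a state $X$ of the group is the supremum of the $T$ for which some motion from $X$ is safe on $[0,T]$.
The state is \textbf{viable} if some motion from it is safe on $[0,\infty)$.
\end{defn}

Thus $\phi$ is the time-to-reach function of \cite{CCF} for the joint system, with all vehicles cooperating and no disturbance.
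If $\phi(X)<\infty$, every control policy leads from $X$ to a collision.
\medskip

\textbf{Safety horizon problem:} \textit{With the vehicle parameters and $c_r$ fixed, estimate the supremum $H(N)$ of the finite values that $\phi$ takes on states of at most $N$ vehicles.}
\medskip

A planner that accepts a state whenever it has a safe plan of duration $T<H(N)$ will accept a state from which a collision is inevitable.
The following lemma, valid for both models, is our source of such states.

\begin{lem}\label{lem:headon}
Let $0<T_1<T$, and let $q$ be a weakly safe motion of finitely many vehicles on $[0,T]$ that never reaches a speed limit.
Assume that:
\begin{enumerate}
\item There is a vehicle $o$ such that $p_o(T)=0$ for every motion $p$ that has the initial state of $q$ and is weakly safe on $[0,T]$.
\item During $[0,T_1]$, all vehicles of $q$ have first coordinate less than $-c_r$.
\end{enumerate}
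Let $P$ be the motion formed by the vehicles of $q$ together with those of $-q$, and set
\[
P^\eta(t)=(1+\eta)\,P\bigl(t/(1+\eta)\bigr).
\]
Then for all small $\eta>0$, the motion $P^\eta$ is safe on $[0,T_1]$, and $T_1\leq\phi\leq T$ on a neighbourhood of its initial state.
\end{lem}
\begin{proof}
Both models are invariant under $p\mapsto-p$.
Let $X$ be the initial state of $P$.
A motion from $X$ that is weakly safe on $[0,T]$ would, by the first assumption, place both $o$ and its copy at the origin at time $T$.
So no such motion exists.

The set of states that admit a weakly safe motion on $[0,T]$ is closed.
Indeed, the input bounds are Lipschitz conditions on $v_i$, or on $\theta_i$ and $s_i$.
The Arzel\`a--Ascoli theorem therefore applies, and all constraints pass to uniform limits.
Hence $\phi\leq T$ near $X$.
The initial state of $P^\eta$ tends to $X$ as $\eta\to0$.

By the second assumption, $P$ is weakly safe on $[0,T_1]$.
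Passing to $P^\eta$ preserves speeds, divides inputs by $1+\eta$ and multiplies distances by $1+\eta$.
So $P^\eta$ is a motion, and it is safe on $[0,T_1]$.
Its inputs, applied from any sufficiently close initial state, still give a safe motion on $[0,T_1]$, because the speed and distance constraints hold strictly.
\end{proof}

\section{Double Integrator Dynamics}
\label{sect:di}

\subsection{Problem formulation}

We seek a motion of \eqref{eq:di} to which Lemma \ref{lem:headon} applies, with $O(T^2)$ vehicles and $T_1$ proportional to $T$.
We choose the units of length and time so that
\begin{equation}\label{eq:units}
c_r=32\sqrt5,\qquad \um=6\sqrt5.
\end{equation}
The unit of time is then $\sqrt{3c_r/(16\um)}$ in the original variables, and the hypothesis $\vm^2\geq13\,\um c_r$ reads $\vm^2\geq12480$.

The building block is an encounter that two vehicles can survive in only one way.

\begin{lem}\label{lem:force}
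Let $\nu$ be a unit vector, and let $h_1,h_2>0$ satisfy $R:=\um(h_1^2+h_2^2)/2<c_r$.
Suppose that $q_1(\tau)-q_2(\tau)=c_r\nu$, that $\ddot q_1=\um\nu$ on $(\tau-h_1,\tau)$, and that $\ddot q_2=-\um\nu$ on $(\tau-h_2,\tau)$.
For $k=1,2$, let $p_k$ satisfy $\norm{\ddot p_k}\leq\um$ and have the same position and velocity as $q_k$ at time $\tau-h_k$.
If $\norm{p_1(\tau)-p_2(\tau)}\geq c_r$, then $p_k=q_k$ on $[\tau-h_k,\tau]$ for $k=1,2$.
\end{lem}
\begin{proof}
Integrating twice gives $p_1(\tau)-p_2(\tau)=(c_r-R)\nu+w$, where
\[
w=\int_{\tau-h_1}^{\tau}(\tau-t)\,\ddot p_1\,dt-\int_{\tau-h_2}^{\tau}(\tau-t)\,\ddot p_2\,dt .
\]
We have $\norm w\leq R$ and $c_r-R>0$.
So the distance is at least $c_r$ only if $w=R\nu$.
The equality $\nu\cdot w=R$ then requires $\ddot p_1=\um\nu$ and $\ddot p_2=-\um\nu$ almost everywhere on the two intervals.
\end{proof}

If $h_1=h_2$, the two vehicles receive opposite impulses, and a grazing encounter acts like an inelastic collision.
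To sustain the motion we use $h_1=2$ and $h_2=1$, so that the vehicle pushed forward is pushed for longer.
In this case $R=15\sqrt5<c_r$.

\subsection{A periodic traffic pattern}

\textbf{One vehicle.}
Define $\gamma$ on $[0,3]$ by the initial state in Table \ref{tb:gamma} and by
\[
\ddot\gamma=(6,12)\ \text{ on }(0,2),\qquad \ddot\gamma=(-12,6)\ \text{ on }(2,3).
\]
Both accelerations have norm $\um$.
Extend $\gamma$ to all times by
\begin{equation}\label{eq:glide}
\gamma(t+3)=\overline{\gamma(t)}+(153,0).
\end{equation}
The table shows that the extension is $C^1$.

\begin{table}[h]
\caption{States of the reference vehicle.}
\label{tb:gamma}
\centering
\begin{tabular}{ccc}
$t$ & $\gamma(t)$ & $\dot\gamma(t)$\\
\hline
$0$ & $(-73,-3)$ & $(45,-15)$\\
$2$ & $(29,-9)$ & $(57,9)$\\
$3$ & $(80,3)$ & $(45,15)$\\
\hline
\end{tabular}
\end{table}

The difference $\gamma(t)-(51t-73,0)$ equals $(3t^2-6t,\,6t^2-15t-3)$ on $[0,2]$.
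At $t=2+r$, $0\leq r\leq1$, it equals $(6r-6r^2,\,3r^2+9r-9)$.
Its components are at most $3$ and $99/8$ in absolute value, so by \eqref{eq:glide},
\begin{equation}\label{eq:line}
\norm{\gamma(t)-(51t-73,0)}<13\qquad\text{for all }t.
\end{equation}
\smallskip

\textbf{The grid.}
We place copies of $\gamma$ on a square grid of one-way streets with alternating directions.
For $(m,n)\in\mathbb Z^2$ define
\begin{gather*}
z_{mn}=153\,(m,n),\qquad D_{mn}=\operatorname{diag}\bigl((-1)^n,(-1)^m\bigr),\\
\sigma(m,n)=2mn-m-n,
\end{gather*}
and let $S(x,y)=(y,x)$.
The \emph{pattern} consists of the horizontal vehicles
\[
t\mapsto z_{mn}+D_{mn}\gamma(t-\tau),\qquad \tau\equiv\sigma(m,n)\!\!\pmod 4,
\]
and the vertical vehicles
\[
t\mapsto z_{mn}+D_{mn}S\gamma(t-\tau),\quad \tau\equiv\sigma(m,n)+2\!\!\pmod 4.
\]
Identical trajectories count as one vehicle.
We say that the vehicle above \emph{enters} the intersection $(m,n)$ at time $\tau$.

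By \eqref{eq:glide}, the horizontal trajectory with label $(m,n,\tau)$ is the same as the one with label $(m+(-1)^n,n,\tau+3)$.
The latter label is allowed, since
\[
\sigma(m+(-1)^n,n)-\sigma(m,n)=(-1)^n(2n-1)\equiv3\!\!\pmod4.
\]
Likewise, the vertical labels $(m,n,\tau)$ and $(m,n+(-1)^m,\tau+3)$ describe the same vehicle.
Thus each vehicle enters a new intersection every $3$ time units.
Each intersection is entered every $2$ time units, alternately by horizontal and vertical vehicles.
\medskip

\textbf{Encounters.}
An \emph{encounter} is an integer triple $(m,n,\tau)$ with $\tau\equiv m+n\pmod2$.
Its \emph{follower} is the vehicle that enters $(m,n)$ at time $\tau$.
Its \emph{leader} is the vehicle that entered $(m,n)$ at time $\tau-2$.
The position of the leader relative to the follower is $Lg(t-\tau)$, where $L$ is one of the orthogonal matrices $D_{mn}$, $D_{mn}S$, and
\[
g(t)=\gamma(t+2)-S\gamma(t).
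\]
From Table \ref{tb:gamma},
\begin{equation}\label{eq:g}
g(0)=(32,64),\qquad \dot g(0)=(72,-36).
\end{equation}
So $\norm{g(0)}=c_r$ and $g(0)\cdot\dot g(0)=0$.

On $(\tau-2,\tau)$ the leader has acceleration $L(6,12)$.
On $(\tau-1,\tau)$ the follower has acceleration $LS(-12,-6)=-L(6,12)$.
Every encounter therefore satisfies the hypotheses of Lemma \ref{lem:force}, with $\nu=L(1,2)/\sqrt5$, $h_1=2$ and $h_2=1$.

\begin{lem}\label{lem:safe}
The pattern is weakly safe for all times.
Two vehicles share at most one encounter, and their distance is at least $33\sqrt5$ except within time $1/2$ of that encounter.
\end{lem}
\begin{proof}
We use \eqref{eq:line} and $33\sqrt5<74$.
Two vehicles on the same street are at least $204-26$ apart.
Two vehicles on distinct parallel streets are at least $153-26$ apart.

Two vehicles on perpendicular streets enter their common intersection at times that differ by some $k\in\{2,6,10,\dots\}$.
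They share an encounter only if $k=2$.
Up to an isometry and a time shift, their relative position is $\gamma(t+k)-S\gamma(t)$, which is within $26$ of
\[
(51t+51k-73,\ 73-51t).
\]
The coordinates of this vector sum to $51k$.
For $k\geq6$ the distance is thus at least $306/\sqrt2-26>190$.
For $k=2$ and $|t|\geq2$, one coordinate is at least $131$, and the distance is at least $105$.

For $k=2$ and $|t|\leq2$, we use \eqref{eq:g} and $\norm{\ddot g}\leq12\sqrt5$ to get
\[
\frac{\norm{g(t)}}{\sqrt5}\geq\sqrt{1024+1296t^2}-6t^2\geq32+4t^2 .
\]
The last inequality follows from
\[
1024+1296t^2-(32+10t^2)^2=t^2(656-100t^2)\geq0.
\]
This gives both distance bounds.
\end{proof}

\subsection{Finite patches}

An encounter $(m,n,\tau)$ has two \emph{predecessors}, namely the previous encounters of its two vehicles.
That of the leader is $(m,n,\tau-2)$, where it was the follower.
That of the follower takes place at time $\tau-1$, one intersection upstream on its street, where it was the leader.

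Fix an even integer $T>0$.
Let $\mathcal C_T$ consist of $(0,0,T)$ and all encounters at positive times obtained from it by repeatedly taking predecessors.
Let $G_T$ be the set of vehicles in these encounters, and write $q_i$ for their trajectories in the pattern.

\begin{prop}\label{prop:forced}
Let the trajectories $p_i$, $i\in G_T$, satisfy $\norm{\ddot p_i}\leq\um$, have the same states as the $q_i$ at time $0$, and be weakly safe on $[0,T]$.
Then at every encounter of $\mathcal C_T$, both vehicles have the positions and velocities given by the pattern.
\end{prop}
\begin{proof}
We use induction on the time $\tau$ of the encounter.
The leader has its pattern state at time $\max(\tau-2,0)$, either by the induction hypothesis or by the initial condition.
Similarly, the follower has its pattern state at time $\max(\tau-1,0)$.
Now apply Lemma \ref{lem:force} with $h_1=\min(2,\tau)$ and $h_2=\min(1,\tau)$.
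\end{proof}

The same induction shows that the infinite pattern is the only weakly safe motion from its initial state.
In particular, none of its vehicles can ever stop.

The next lemma shows that the dependence in Proposition \ref{prop:forced} spreads no faster than the traffic itself.

\begin{lem}\label{lem:cone}
For $i\in G_T$ and all real $t$, both coordinates of $q_i(t)$ are at most $51(T+|t|)+239$ in absolute value.
\end{lem}
\begin{proof}
Consider a chain of predecessors from $(0,0,T)$ to an encounter $(m,n,\tau)\in\mathcal C_T$.
Each step is either a \emph{wait}, which takes time $2$ and keeps the intersection, or a \emph{move}, which takes time $1$ and goes upstream along the follower's street.
In both cases the new follower travels perpendicularly to the old one.
Hence two horizontal moves are never adjacent steps.

The direction of a horizontal move is determined by the parity of its row.
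Take two successive horizontal moves with the same direction.
The number of vertical moves between them is even, so they are separated by a wait or by at least two vertical moves.
Their starting times therefore differ by at least $3$, and there are at most $(T-\tau)/3$ such pairs.

The absolute value of a sum of signs is at most one plus the number of equal neighbouring pairs.
So $|m|\leq1+(T-\tau)/3$, and the same holds for $|n|$.
By \eqref{eq:line}, the coordinates of either vehicle of this encounter are bounded by
\[
153+51(T-\tau)+51|t-\tau|+73+13.
\]
Since $\tau>0$, we have $|t-\tau|\leq|t|+\tau$, and the claim follows.
\end{proof}

These facts lead to the main result.

\begin{thm}[Late inevitable collisions]\label{thm:di}
There are absolute constants $\kappa>0$ and $N_0$ with the following property.
Consider the dynamics \eqref{eq:di} with $\vm^2\geq13\,\um c_r$, and let $N\geq N_0$.
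Then there is a nonempty open set of states of a group of at most $N$ vehicles on which
\[
\kappa\sqrt{N c_r/\um}\ \leq\ \phi\ <\ \infty .
\]
In particular, $H(N)\geq\kappa\sqrt{N c_r/\um}$.
\end{thm}
\begin{proof}
Work in the units \eqref{eq:units}.
Let $T\geq1000$ be even, and let $o$ be the leader of $(0,0,T)$.
We give the patch $G_T$ a drift slightly above the street speed $51$:
\[
\tilde q_i(t)=q_i(t)-q_o(T)+54\,(t-T)\,e_1,\qquad i\in G_T .
\]
This changes neither distances nor accelerations.

The velocities of $\gamma$ lie in the convex hull of $(45,\pm15)$ and $(57,\pm9)$.
Those of the pattern are obtained from them by changing signs and exchanging coordinates.
Hence
\[
\norm{\dot{\tilde q}_i}^2\leq111^2+9^2=12402<12480\leq\vm^2 .
\]
By Lemma \ref{lem:safe}, $\tilde q$ is a weakly safe motion.
Proposition \ref{prop:forced} involves no speed limit, so it also holds in the drifting frame.
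This gives the first assumption of Lemma \ref{lem:headon}.

The coordinates of $q_o(T)$ are at most $29$ in absolute value.
By Lemma \ref{lem:cone}, the first coordinate of $\tilde q_i(t)$ is therefore at most
\begin{equation}\label{eq:halfplane}
268-3T+51|t|+54t<-100\qquad\text{for all }t\leq T/40 .
\end{equation}
Since $c_r<100$, the second assumption holds with $T_1=T/40$.
We obtain an open set of states of $2|G_T|$ vehicles on which $T/40\leq\phi\leq T$.

At time $0$, the vehicles of $G_T$ are at least $c_r$ apart and lie in a square of side $102T+478$.
So $2|G_T|\leq CT^2$ for an absolute constant $C$.
Take the largest even $T$ with $CT^2\leq N$ and return to the original units.
\end{proof}

\begin{rmk}
The proof of inevitability uses neither the speed limit nor the dimension.
The same states lead to a collision even if the vehicles are allowed to exceed $\vm$ and to leave the plane, as long as $\norm{u_i}\leq\um$.
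\end{rmk}

\subsection{Consequences for safety controllers}

We now show that these states can arise from rest, and that reachability computations on small subgroups do not detect them.
The tool is the standard rescaling of time along a fixed path \cite{Holl}.

\begin{lem}\label{lem:brake}
For $0<\varepsilon\leq1$ define
\[
T_\varepsilon=\frac{\vm}{\um}\int_0^1\frac{\mu\,d\mu}{1-(1-\varepsilon)\mu^2}
=\frac{\vm}{2\um}\,\frac{\log(1/\varepsilon)}{1-\varepsilon},
\]
where $T_1=\vm/(2\um)$ in the limiting case $\varepsilon=1$.
If a motion $p$ is safe on $[0,T_\varepsilon]$ and has $\norm{\ddot p_i}\leq(1-\varepsilon)\um$, then the group can be brought safely to rest from its initial state.
\end{lem}
\begin{proof}
Solve $\dot\mu=-(\um/\vm)(1-(1-\varepsilon)\mu^2)$ with $\mu(0)=1$ until $\mu=0$, which takes finite time.
Let $r(t)=\int_0^t\mu$, whose final value is $T_\varepsilon$.
The trajectories $p_i(r(t))$ have the same initial state as $p$, are safe, respect the speed limit and end at rest.
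Their accelerations are at most $\mu^2(1-\varepsilon)\um+|\dot\mu|\vm=\um$.
\end{proof}

\begin{prop}\label{prop:conseq}
Under the hypotheses of Theorem \ref{thm:di}, the open set there contains a state $X$ such that:
\begin{enumerate}
\item Some safe motion starts from rest, passes through $X$, and stays safe for a further time $\kappa\sqrt{Nc_r/\um}$.
\item The restriction of $X$ to any subgroup of at most $\kappa'N^{1/4}$ vehicles is viable, where $\kappa'>0$ is absolute.
\end{enumerate}
\end{prop}
\begin{proof}
Let $P$ consist of $\tilde q$ and $-\tilde q$, and let $X$ be the initial state of $P^\eta$ for a small $\eta>0$.
We may take $\vm^2=12480$, since $P^\eta$ obeys this limit and raising the limit only allows more motions.

By \eqref{eq:halfplane}, $P^\eta$ is safe on $(-\infty,T/40]$.
Its inputs are at most $\um/(1+\eta)$.
Apply Lemma \ref{lem:brake} to $t\mapsto P^\eta(-t)$ and reverse time in the resulting motion.
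This leads safely from rest to $X$, and we continue with $P^\eta$.

For the second claim, fix an absolute $\varepsilon>0$ with $4\varepsilon\vm T_\varepsilon<\sqrt5$.
A subgroup of $k$ vehicles has at most $k(k-1)/2$ encounters among its members.
By Lemma \ref{lem:safe} and \eqref{eq:halfplane}, there is a subinterval of $[0,T/40]$ of length $T/(40k^2)-1$ on which all its distances under $P$ are at least $c_r+\sqrt5$.
The same holds for $P^\eta$ on the dilated interval, which starts at some time $t_0$.
If $k\leq c\sqrt T$ for a small absolute $c>0$, the length exceeds $T_\varepsilon$.

Let the subgroup follow $P^\eta$ until $t_0$, and then consider
\[
(1-\varepsilon)P^\eta(t)+\varepsilon\bigl(P^\eta(t_0)+(t-t_0)\dot P^\eta(t_0)\bigr).
\]
This motion respects the speed limit and has inputs at most $(1-\varepsilon)\um$.
During $[t_0,t_0+T_\varepsilon]$, each vehicle stays within $2\varepsilon\vm T_\varepsilon<\sqrt5/2$ of its position under $P^\eta$, so the motion is safe there.
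By Lemma \ref{lem:brake} the subgroup can stop safely.
Finally, $T$ is of order $\sqrt N$.
\end{proof}

Along the motion in the first claim, the group has a safe plan of duration $\kappa\sqrt{Nc_r/\um}$ at every instant up to and including its arrival at $X$.
A supervisor that checks only for such a plan never has a reason to intervene until it is too late.

\begin{rmk}\label{rem:margin}
Lemma \ref{lem:brake} also shows the limits of the examples.
A safe plan from one of our states that lasts for a time of order $\sqrt N$ can hold back only a fraction of the input that is exponentially small in $\sqrt N$.
Moreover, by the case $\varepsilon=1$, a state is viable if the constant-velocity collision time used in \cite{CCF} exceeds $\vm/(2\um)$ for every pair.
That conservative test does reject our states.
Theorem \ref{thm:di} rules out replacing it by the exact time-to-reach of the group while keeping a fixed horizon.
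\end{rmk}

\section{Planar Fixed-Wing Aircraft}
\label{sect:fw}

\subsection{Problem formulation}

The model \eqref{eq:fw} is not invariant under adding a constant velocity, so the drift must be built into the pattern.
On the other hand, its input set is a rectangle, and one corner is extremal for a whole range of directions.
This allows a pattern with only two streams.

Write $a=u_{s_{max}}$ and $\omega=u_{\theta_{max}}$, and set
\[
s_0=\frac{s_{min}+s_{max}}2,\qquad w=\frac{s_0}{\sqrt2},\qquad h=\frac{10\,c_r}{s_0}.
\]
Then $hw=5\sqrt2\,c_r$.
Throughout this section $c_r$, and hence $h$, is sufficiently small in terms of the vehicle parameters.
The constants in $O(h)$ and $O(h^2)$ depend only on those parameters.

\subsection{A periodic traffic pattern}

\textbf{One vehicle.}
On $[0,h]$ let $s(t)=s_0+at$ and $\theta(t)=\pi/4-\omega t$.
Extend both functions to be even and $2h$-periodic, and let
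\[
\gamma(t)=\int_0^t s\,(\cos\theta,\sin\theta),\qquad b=(b_1,b_2)=\gamma(h).
\]
The speed stays strictly between its limits, and $\gamma(jh)=jb$ for every integer $j$.
Uniformly in $t$,
\begin{equation}\label{eq:fwline}
\dot\gamma(t)=(w,w)+O(h),\qquad \gamma(t)=tb/h+O(h^2).
\end{equation}
In particular, $b_1$ and $b_2$ both equal $5\sqrt2\,c_r+O(h^2)$.

Let $\nu=(\nu_1,\nu_2)$ be the unit vector with $\nu_1>0$ that is orthogonal to
\[
\dot\gamma(h)-\overline{\dot\gamma(0)}=(0,2w)+O(h).
\]
Then $\nu=e_1+O(h)$.
Set $\lambda=c_r\nu_1$.
\medskip

\textbf{Two streams.}
The pattern has one vehicle for each pair of integers $(k,l)$ with $l\equiv2\lfloor k/2\rfloor\pmod4$.
We call $k$ its \emph{column}.
Its trajectory is
\[
q_{k,l}(t)=(k\lambda,\ lb_2)+\gamma(t)
\]
if $k$ is even, and
\[
q_{k,l}(t)=(k\lambda,\ lb_2-c_r\nu_2)+\overline{\gamma(t+h)}-\bar b
\]
if $k$ is odd.
All columns advance along $e_1$ at the same mean speed.
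Even columns slide upward and odd columns slide downward.
\medskip

\textbf{Encounters.}
Consider vehicles $(k,l)$ and $(k',l')$ with $k$ even and $k'=k\pm1$, and put $j=(l'-l)/2$.
By the congruences, $j$ is odd when $k'=k-1$ and even when $k'=k+1$.
We say that the two vehicles have an \emph{encounter} at time $jh$.
Its \emph{leader} is the one in the higher-numbered column, and the other is its \emph{follower}.

Using $\gamma(jh)=jb$, the position and velocity of the leader relative to the follower at this time are
\begin{align*}
c_r\nu\quad&\text{and}\quad\dot\gamma(h)-\overline{\dot\gamma(0)}&&\text{if $j$ is odd},\\
c_r\bar\nu\quad&\text{and}\quad\overline{\dot\gamma(h)}-\dot\gamma(0)&&\text{if $j$ is even}.
\end{align*}
In both cases the two vectors are orthogonal.

Each vehicle has exactly one encounter at every multiple of $h$, alternately as leader and as follower.
During the step before an encounter, the leader speeds up and turns toward $e_1$ at the maximal rates.
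The follower slows down and turns away from $e_1$ at the maximal rates.

\begin{lem}\label{lem:fwsafe}
The pattern is weakly safe for all times.
\end{lem}
\begin{proof}
Vehicles in the same column are at least $4b_2>c_r$ apart.
By \eqref{eq:fwline}, a vehicle in column $k$ has first coordinate
\begin{equation}\label{eq:column}
k\lambda+tb_1/h+O(h^2).
\end{equation}
So vehicles whose columns differ by two or more are at least $2\lambda-O(h^2)>c_r$ apart.

For adjacent columns, let $g(t)$ be the relative position, with time measured from the encounter.
Then $\norm{g(0)}=c_r$ and $g(0)\cdot\dot g(0)=0$.
Moreover $\dot g=(0,\pm2w)+O(h)$ with a fixed sign, and $\norm{\ddot g}\leq2(a+s_{max}\omega)$.
For $|t|\leq h$ we have $\norm g=O(h)$, so
\[
\tfrac12\tfrac{d^2}{dt^2}\norm g^2=\norm{\dot g}^2+g\cdot\ddot g=4w^2+O(h)>0,
\]
and hence $\norm g\geq c_r$.
For $|t|\geq h$, the second coordinate of $g$ has absolute value at least $(2w-O(h))h-c_r>c_r$.
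\end{proof}

\begin{lem}\label{lem:fwforce}
Suppose that the two vehicles of an encounter at time $jh$ have their pattern states at time $(j-1)h$ and then use any admissible inputs.
If their distance at time $jh$ is at least $c_r$, then both follow the pattern on $[(j-1)h,jh]$.
\end{lem}
\begin{proof}
Let $n=e_1+O(h)$ be the unit vector from the follower to the leader at the encounter in the pattern.
Take first a vehicle in an even column.
Let $(s,\theta)$ be its actual speed and heading, and $(s^*,\theta^*)$ those of the pattern.
Both pairs equal $(s_0,\pi/4)+O(h)$ during the step.
In that range, $F(s,\theta)=s(\cos\theta,\sin\theta)$ satisfies
\[
\partial_s(n\cdot F)=\tfrac1{\sqrt2}+O(h),\qquad \partial_\theta(n\cdot F)=-w+O(h).
\]
The pattern inputs are extremal.
Hence a leader has $s\leq s^*$ and $\theta\geq\theta^*$ throughout the step, and a follower has $s\geq s^*$ and $\theta\leq\theta^*$.
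Vehicles in odd columns are mirror images of these cases.

Give the leader index $1$ and the follower index $2$.
Let $d_i$ be the final position of vehicle $i$ minus its pattern position, and set
\[
I=\sum_{i=1}^2\int_{(j-1)h}^{jh}\bigl(|s_i-s_i^*|+|\theta_i-\theta_i^*|\bigr)\,dt=O(h^2).
\]
By the mean value theorem and the signs above, there are $c,C>0$, depending only on $s_0$, such that
\[
n\cdot(d_1-d_2)\leq-cI,\qquad \norm{d_1-d_2}\leq CI .
\]
The squared distance at time $jh$ is therefore
\[
\norm{c_rn+d_1-d_2}^2\leq c_r^2-I\,(2c\,c_r-C^2I).
\]
Since $I=O(h^2)$ and $c_r=s_0h/10$, the last bracket is positive.
So the distance is less than $c_r$ unless $I=0$.
\end{proof}

\subsection{Finite patches}

The argument of Section \ref{sect:di} now carries over.

\begin{thm}[Late inevitable collisions for fixed-wing aircraft]\label{thm:fw}
There are absolute constants $\kappa>0$ and $N_0$ with the following property.
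For all $0<s_{min}<s_{max}$ and all positive input bounds in \eqref{eq:fw}, there is $c_0>0$ such that, if $0<c_r\leq c_0$ and $N\geq N_0$, then
\[
\kappa\,\frac{c_r}{s_{max}}\sqrt N\ \leq\ \phi\ <\ \infty
\]
on a nonempty open set of states of a group of at most $N$ aircraft.
\end{thm}
\begin{proof}
Let $J$ be a positive odd integer and $T=Jh$.
The vehicle $o=(0,0)$ is the leader of an encounter at time $T$.
As before, the predecessors of an encounter are the previous encounters of its two vehicles.
Take this encounter and all its iterated predecessors at positive times, and let $G$ be the set of vehicles involved.
Translate the pattern so that $q_o(T)=0$.

By Lemma \ref{lem:fwsafe}, the motion of $G$ is weakly safe.
By Lemma \ref{lem:fwforce} and induction on time, every motion of $G$ from the same state that is weakly safe on $[0,T]$ agrees with the pattern at all these encounters.
This gives the first assumption of Lemma \ref{lem:headon}.

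Passing to a predecessor changes the leader's column by one, so the vehicles of $G$ have $|k|\leq J$.
We have $\lambda\leq c_r$ and $b_1\geq6c_r$.
By \eqref{eq:column}, the first coordinates in $G$ for $0\leq t\leq T/2$ are at most
\[
J\lambda-Jb_1/2+O(h^2)\leq-2Jc_r+O(h^2)<-c_r .
\]
Lemma \ref{lem:headon} thus gives an open set of states of $2|G|$ aircraft on which $T/2\leq\phi\leq T$.

Speeds are below $2s_0$, so a vehicle travels at most $20c_r$ in one step.
The two vehicles of an encounter are $c_r$ apart.
Following a chain of predecessors, we find that every vehicle of $G$ starts within $21Jc_r$ of the origin.
These vehicles are at least $c_r$ apart, so $2|G|\leq C'J^2$ for an absolute constant $C'$.
Take the largest odd $J$ with $C'J^2\leq N$, and note that $T/2\geq5Jc_r/s_{max}$.
\end{proof}

\begin{rmk}
With $a=0$, the same proof applies to constant-speed vehicles with bounded turn rate, whose state consists of position and heading.
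We have not made $c_0$ explicit, and we do not claim that Theorem \ref{thm:fw} covers the fixed-wing parameters simulated in \cite{CCF}.
\end{rmk}

\section{Conclusion}
\label{sect:concl}

\subsection{Summary of results}

For double integrators with $\vm^2\geq13\,\um c_r$, and for fixed-wing aircraft with sufficiently small collision radius, the time-to-reach of $N$ cooperating vehicles takes finite values of order at least $\sqrt N$.
In these regimes, the fixed horizon of \cite{CCF} cannot be turned into a guarantee for groups of every size by checking that a safe joint plan of that duration exists.
Such a check needs a horizon that grows with $N$, or a further requirement such as a margin or a terminal condition.
For double integrators, the offending states can be reached from rest, and their subgroups up to a size of order $N^{1/4}$ are all viable.

\subsection{Future work}

We have proved no upper bound on $H(N)$, and we conjecture that $\sqrt N$ is the true order for fixed parameters.
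One reason is that forced patterns seem unable to have a boundary.
Suppose that a safe motion stays in a half-plane and that one vehicle touches the boundary line at an interior time.
Reflecting the rest of its trajectory in that line gives another motion and decreases no distance.
This suggests that a finite patch always unravels from all sides, but we have not turned the observation into a bound.
It is also open whether $H(N)$ stays bounded when $\vm^2/(\um c_r)$ is small.

\end{document}
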